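# A Proximal Method for Identifying Bang and Singular Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast methods for control-affine optimal control problems must be given the sequence of bang and singular arcs in advance. We show that one convex subproblem recovers this sequence exactly from any approximate control that is close enough in the weak topology. The subproblem is a proximal gradient step in the $L^2$ norm of the *primitive* of the control. We assume no state constraints, accurate boundary data for the state and adjoint, and a nondegenerate extremal. In particular, there are finitely many arcs, the singular ones have order one, and the first and last are bang arcs. No second order sufficient condition is used.

For one input, the method succeeds whenever the proximal parameter exceeds an explicit threshold, and the threshold is sharp. The usual $L^2$ step can fail for every parameter. For controls in a polytope, the method succeeds after one pointwise projection if singular arcs and switches are confined to edges, and with a matrix weight if the input fields commute. In each case the error in the junction times is at most proportional to the weak error of the data.

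**Key words:** Active Manifold Identification, Optimal Control, Singular Arc, Switching Structure, Proximal Method

**AMS 2020 Subject Classification:** Primary: 49M05, 49K30. Secondary: 65K10, 90C48.

## 1 Introduction

Consider the optimal control problem

$$\min\{\phi(x(T)) : \dot x=f_0(x)+uf_1(x),\ x(0)=x_0,\ |u(t)|\le 1\}. \tag{1}$$

A solution $\bar u$ often consists of finitely many *bang arcs*, where $\bar u=\pm1$, and *singular arcs*, where $|\bar u|<1$. Once the list of arcs and rough junction times are known, the inequality constraint can be dropped in favour of a shooting method [3] or a switch point method [1]. In practice the list is estimated from a coarse numerical solution [1, 15, 17]. This is delicate because the cost is weakly continuous: a control that chatters between $-1$ and $1$ along a singular arc can be very nearly optimal.

In finite dimensions the corresponding question is well understood; see [6, 12], and [5] for recent work on degenerate problems. Al-Khayyal and Kyparisis [2] showed that a linear subproblem, attached to any convergent algorithm, finds a strict critical point in finitely many steps. Hare added a proximal term and obtained the following.

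**Theorem 1.1** *[11, Thm 2.7] Let $S\subset\mathbf R^n$ be prox-regular at $\bar x$ and partly smooth there relative to a manifold $\mathcal M$. Let $x_k\to\bar x$ and $d_k\to\bar d$, where $-\bar d\in\operatorname{rint}N_S(\bar x)$. For every sufficiently large $r$, the points*

$$p_k\in\operatorname{argmin}_p\{\langle d_k,p\rangle+\tfrac r2|p-x_k|^2 : p\in S\} \tag{2}$$

*eventually lie in $\mathcal M$.*

For Problem (1), the natural active manifold consists of all controls with the same list of arcs as $\bar u$. However, the gradient $\bar d$ is a continuous function that vanishes at every junction, so the relative interior condition fails. Moreover, minimizing sequences may converge only weakly. Section 3 shows that the conclusion fails too: posed in $L^2$, Subproblem (2) can return the wrong arcs for every $r\ge0$.

We show that a change of norm restores the theorem. Given an approximate control $u_k$ with gradient $d_k$, solve

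$$p_k=\operatorname{argmin}_{|p|\le1}\Big\{\int_0^T d_k\,p\,dt+\frac r2\int_0^T\Big|\int_0^t(p-u_k)\Big|^2dt\Big\}. \tag{3}$$

If $\bar u$ is nondegenerate (Definition 2.1), $u_k\to\bar u$ weakly, and $r$ exceeds an explicit threshold, then $p_k$ eventually has exactly the arcs of $\bar u$. No rate of convergence needs to be known.

The reason is that on a singular arc $\ddot d_k\approx R(\bar u-u_k)$, where $R>0$ is the generalized Legendre–Clebsch coefficient. The unconstrained step in (3) is $u_k+\ddot d_k/r$. For large $r$ this is close to a convex combination of $u_k$ and $\bar u$. It therefore stays strictly inside $[-1,1]$, however badly $u_k$ oscillates. This inward push replaces the relative interior condition, and a maximum principle turns it into exact identification.

Passing to the primitive of the control is Goh's classical transformation [10]. The closest earlier results known to us are Felgenhauer's [7, 8, 9]. For a scalar bang–singular–bang control, she uses this transformation to study the persistence of the structure in perturbed and linearized problems, including those of a Newton-type method, with a coercivity condition on the second variation as a main tool. Related results on exact extremals are due to Kupka [14] and to Poggiolini and Stefani [16]. Gradient projection in the usual norm is studied in [13]. Here the approximations are arbitrary, the extremal need not be a minimizer, and (3) uses only a gradient.

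Subsection 1.1 fixes notation for systems with several inputs. Section 2 proves the identification results (Theorems 2.8 and 2.9), the estimate for junction times (Theorem 2.10), and a version for one input that needs only a finite quadratic program. Section 3 shows that the $L^2$ norm will not do, and that the threshold is sharp.

### 1.1 Notation and Definitions

Let $U\subset\mathbf R^m$ be a polytope with nonempty interior, and let $S$ be the set of measurable maps $[0,T]\to U$. On $S$, weak convergence in $L^2$ is equivalent to uniform convergence of primitives. Statements about controls and second derivatives are understood almost everywhere.

For a face $G$ of $U$, possibly $U$ itself, $L_G$ is the subspace parallel to $G$ and $\Pi_G$ is the orthogonal projection onto $L_G$. We write $\operatorname{rint}$ for relative interior, and $\Phi(d):=\operatorname{argmin}_{v\in U}\langle d,v\rangle$. Comparing values at the vertices shows that

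$$\Phi(d')\subseteq\Phi(d)\quad\text{for all } d' \text{ near } d. \tag{4}$$

Let $f_0,\dots,f_m$ be $\mathcal C^3$ vector fields on $\mathbf R^n$. Put $g_v:=\sum_{i=1}^m v_if_i$ and $[f,g]:=Dg\,f-Df\,g$.

**Definition 1.2 (Extremals)** *A* trajectory *is a triple $(u,x,\lambda)$ on $[0,T]$ with $u\in S$ and*

$$\dot x=(f_0+g_u)(x),\qquad \dot\lambda=-D(f_0+g_u)(x)^\top\lambda .$$

*Its* switching function *$d$ has components $\langle\lambda,f_i(x)\rangle$, $1\le i\le m$. It is an* extremal *if $u(t)\in\Phi(d(t))$.*

If $x(0)$ is fixed and $\lambda(T)=\nabla\phi(x(T))$, then $d$ is the $L^2$ gradient of the cost, and extremals are critical points. Endpoint constraints only change the boundary data in Pontryagin's principle [18], so we leave those data free.

Call a face $G$ *commutative* if $[g_v,g_{v'}]=0$ for all $v,v'\in L_G$. Vertices and edges always are. Fix such a face and $b\in G$, and set

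$$a_i:=\langle\lambda,[f_0,[f_0+g_b,f_i]](x)\rangle,\qquad R_{ij}:=-\langle\lambda,[f_j,[f_0+g_b,f_i]](x)\rangle .$$

Both are $\mathcal C^1$ functions of $(x,\lambda)$, and $\Pi_Ga$ and $\Pi_GR$ do not depend on $b$. Since $\frac d{dt}\langle\lambda,g\rangle=\langle\lambda,[f_0+g_u,g]\rangle$, on any interval where $u(t)\in G$ we have

$$\langle\dot d,v\rangle=\langle\lambda,[f_0+g_b,g_v](x)\rangle\quad(v\in L_G),\qquad \Pi_G\ddot d=\Pi_G(a-Ru). \tag{5}$$

If $f_1,\dots,f_m$ commute, as they do when $m=1$, we may take $G=U$. Then (5) holds for every control, and $R$ is symmetric by the Jacobi identity.

## 2 Identifying the Arcs of an Extremal

Fix an extremal $(\bar u,\bar x,\bar\lambda)$. Bars denote quantities evaluated along it, and $G(t):=\Phi(\bar d(t))$.

**Definition 2.1 (Nondegenerate extremal)** *The extremal is* nondegenerate *if every $G(t)$ is commutative, and there are times $0=t_0<\dots<t_N=T$ and faces $F_1,\dots,F_N$ with the following properties.*

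(i) *$G(t)=F_i$ on $(t_{i-1},t_i)$. Moreover, $G(0)=F_1$ and $G(T)=F_N$ are vertices.*

(ii) *The restriction of $\bar u$ to $(t_{i-1},t_i)$ extends to a continuous map $[t_{i-1},t_i]\to\operatorname{rint}F_i$.*

(iii) *$\bar R(t)$, formed with $b\in F_i$, is positive definite on $L_{F_i}$ for $t\in[t_{i-1},t_i]$.*

(iv) *Each junction $t_i$, $0<i<N$, is of one of two kinds. At a* tangential *junction, one of $F_i,F_{i+1}$ is $G(t_i)$ and the other is a facet of it. At a* transversal *junction, $F_i$ and $F_{i+1}$ are distinct facets of $G(t_i)$, and $\Pi_{G(t_i)}\bar d$ has nonzero derivative at $t_i$.*

*The* active manifold *$\mathcal M$ is the set of $p\in S$ for which there are times $0=t_0'<\dots<t_N'=T$ such that $p$ takes values in a compact subset of $\operatorname{rint}F_i$ on $(t_{i-1}',t_i')$. A sequence $p_k$* identifies *$\mathcal M$ if $p_k\in\mathcal M$ for all large $k$ and its junction times $t_i^k$ converge to $t_i$.*

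An arc is bang if its face is a vertex, and singular otherwise. The derivative in (iv) exists by (4) and (5). At a transversal junction it is orthogonal to both facets, so they are parallel.

**Example 2.2 (One input)** For $U=[-1,1]$ these are the familiar conditions. The first and last arcs are bang arcs, and $\bar d$ vanishes only on singular arcs and at junctions. On each closed singular arc $|\bar u|<1$ and $\bar R>0$. At each switch between bang arcs $\dot{\bar d}\ne0$. □

**Example 2.3 (Several singular inputs)** Minimize $\frac12\int_0^T|x|^2+\langle c,x(T)\rangle$ subject to $\dot x=u\in[-1,1]^m$ and $x(0)=\xi$, treating the integral as an extra state. Let the $\xi_i$ be positive and distinct, and likewise the $c_i$. For large $T$, the solution has $\bar u_i=0$ on $(\xi_i,T-\sqrt{2c_i})$ and $\bar u_i=-1$ elsewhere. It is nondegenerate, $\bar R$ is the identity, and its arcs use faces of every dimension. □

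From now on the extremal is nondegenerate, and $(u_k,x_k,\lambda_k)$ is any sequence of trajectories with

$$\varepsilon_k:=\max_t\Big|\int_0^t(u_k-\bar u)\Big|+|x_k(0)-\bar x(0)|+|\lambda_k(T)-\bar\lambda(T)|\to0 .$$

We write $d_k,a_k,R_k$ for the associated quantities. Let $W_k(t)$ be symmetric matrices, Lipschitz in $t$ uniformly in $k$, that converge uniformly to positive definite matrices $\bar W(t)$. Our subproblem is

$$p_k=\operatorname{argmin}_{p\in S}\int_0^T\Big(\langle d_k,p\rangle+\tfrac12\langle W_ky,y\rangle\Big)dt,\qquad y(t):=\int_0^t(p-u_k). \tag{6}$$

The choice $W_k=r\,\mathrm{Id}$ gives (3). For large $k$ the objective is strictly convex and weakly continuous on the weakly compact set $S$, so $p_k$ exists and is unique. Let $y_k$ be the corresponding $y$. The optimality condition is

$$p_k(t)\in\Phi(\sigma_k(t)),\qquad \sigma_k(t):=d_k(t)+\int_t^TW_ky_k . \tag{7}$$

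**Lemma 2.4 (Convergence)** *The differences $x_k-\bar x$, $\lambda_k-\bar\lambda$ and $d_k-\bar d$ are uniformly $O(\varepsilon_k)$. Moreover, $y_k\to0$ and $\sigma_k\to\bar d$ uniformly.*

**Proof:** The functions $f_i(\bar x(\cdot))$ are Lipschitz, so integration by parts gives $\int_0^tg_{u_k-\bar u}(\bar x)=O(\varepsilon_k)$. Hence, as long as $x_k$ stays in a fixed tube around $\bar x$,

$$|x_k(t)-\bar x(t)|\le C\varepsilon_k+C\int_0^t|x_k-\bar x| .$$

Gronwall's inequality gives the first estimate. It also shows that all sufficiently close data generate a trajectory on $[0,T]$. The same argument, run backwards, estimates $\lambda_k-\bar\lambda$, and hence $d_k-\bar d$.

Now compare $p_k$ with $\bar u$ in (6), and use $\langle\bar d,\bar u-p_k\rangle\le0$:

$$\tfrac12\int\langle W_ky_k,y_k\rangle\le\int\langle d_k-\bar d,\bar u-p_k\rangle+O(\varepsilon_k^2)\to0 .$$

The $y_k$ have a common Lipschitz constant, so they tend to zero uniformly. The last claim follows from (7). □

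Convergence of $\sigma_k$ is not enough: we need some of its components to vanish exactly. For this we use a one dimensional form of the nondegeneracy estimate from free boundary theory; compare [4].

**Lemma 2.5 (Exact vanishing)** *Let $I$ be a compact interval and $c>0$. Let $V_k\in W^{2,\infty}(I)$ be nonnegative, with $\ddot V_k\ge c\sqrt{V_k}$ and $V_k\to0$ uniformly. Then on any given compact subinterval of $\operatorname{int}I$ we have $V_k\equiv0$ for all large $k$.*

**Proof:** Suppose $V_k(t^*)>0$ and $[t^*-\rho,t^*+\rho]\subset I$. Reversing time if necessary, assume $\dot V_k(t^*)\ge0$. The function $\psi(t)=(c/12)^2(t-t^*)^4$ solves $\ddot\psi=c\sqrt\psi$. Thus $V_k-\psi$ is convex for as long as it is positive. It starts at $t^*$ with positive value and nonnegative slope, so it stays positive. Hence $V_k(t^*+\rho)>(c/12)^2\rho^4$, which is impossible for large $k$ when $\rho>0$ is fixed. □

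In the next two lemmas, $G$ is a face of $U$ and $I=[\tau-\delta,\tau+\delta]$. The functions $s_k\in W^{2,\infty}(I;L_G)$ converge uniformly to $\bar s$, and

$$p_k(t)\in\operatorname{argmin}_{v\in G}\langle s_k(t),v\rangle\quad\text{on } I. \tag{8}$$

We write $I'=[\tau-\delta/2,\tau+\delta/2]$.

**Lemma 2.6 (Singular directions)** *Let $E$ be a subspace of $L_G$ with orthogonal projection $\Pi_E$. Let $A$ be symmetric positive definite on $E$, and let $\gamma>0$. Suppose that $\Pi_E\bar s=0$ on $I$, and that there are functions $w_k$ with*

$$w_k-p_k\in E,\qquad \Pi_E\ddot s_k=A(w_k-p_k),\qquad w_k+h\in G\ \text{ for all } h\in E,\ |h|\le\gamma .$$

*Then, on any given compact subinterval of $\operatorname{int}I$, we have $\Pi_Es_k=0$ and $p_k=w_k$ for all large $k$.*

**Proof:** Put $z=\Pi_Es_k$ and $V_k=\frac12\langle z,A^{-1}z\rangle$. By (8), $\langle s_k,p_k\rangle\le\langle s_k,w_k+h\rangle$ for each admissible $h$. Therefore

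$$\ddot V_k\ge\langle z,w_k-p_k\rangle=\langle s_k,w_k-p_k\rangle\ge\gamma|z| .$$

Lemma 2.5 gives $z=0$ on the subinterval, and then $A(w_k-p_k)=0$. □

At a tangential junction, $s_k$ should lie on a ray. We measure its distance from that ray in a metric adapted to the differential equation.

**Lemma 2.7 (Tangential junctions)** *Let $F=\operatorname{argmin}_G\langle\nu,\cdot\rangle$ be a facet of $G$, where $\nu\in L_G$. Let $A$ be symmetric positive definite on $L_G$, and let $\pi:\operatorname{aff}G\to\operatorname{aff}F$ be the projection along $A^{-1}\nu$. Suppose that*

$$\ddot s_k=A(w_k-p_k),\qquad w_k(t)\in K,$$

*where $K\subset\operatorname{rint}G$ is compact and $\pi(K)\subset\operatorname{rint}F$. Suppose also that $\bar s=0$ on one side of $\tau$, and that $\bar s$ is a positive multiple of $\nu$ on the other.*

*Then there are times $\tau_k\to\tau$ such that, on $I'$ and for large $k$, we have $p_k=w_k$ on the first side of $\tau_k$ and $p_k=\pi w_k$ on the second.*

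**Proof:** Define

$$V(s):=\min_{\theta\ge0}\tfrac12\langle s-\theta\nu,A^{-1}(s-\theta\nu)\rangle .$$

Let $\theta$ attain the minimum and put $q=s-\theta\nu$. The function $V$ is convex, with Lipschitz gradient $A^{-1}q$. So $V_k:=V\circ s_k$ lies in $W^{2,\infty}$, and monotonicity of the gradient gives

$$\ddot V_k\ge\langle A^{-1}q,\ddot s_k\rangle=\langle q,w_k-p_k\rangle .$$

By compactness there is $\gamma>0$ such that, for $w\in K$ and $h\in L_G$ with $|h|\le\gamma$, we have $w+h\in G$, and also $\pi w+h\in G$ if $\langle\nu,h\rangle\ge0$.

If $\theta=0$, then $q=s_k$, and (8) gives $\langle q,w_k-p_k\rangle\ge\gamma|s_k|$. If $\theta>0$, then $q\perp A^{-1}\nu$, so

$$\begin{aligned}\langle q,w_k-p_k\rangle&=\langle q,\pi w_k-p_k\rangle\\&=\langle s_k,\pi w_k-p_k\rangle+\theta\langle\nu,p_k-\pi w_k\rangle\\&\ge\max\{-\langle s_k,h\rangle: h\in L_G,\ |h|\le\gamma,\ \langle\nu,h\rangle\ge0\}\\&=\gamma\operatorname{dist}(s_k,\mathbf R_+\nu).\end{aligned}$$

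The inequality uses (8) and $\pi w_k\in F$. In both cases $\ddot V_k\ge c\sqrt{V_k}$, with $c>0$ independent of $k$. Since $V\circ\bar s=0$, Lemma 2.5 shows that $s_k=\theta_k\nu$ on $I'$ for large $k$, with $\theta_k\ge0$.

Almost everywhere on $\{\theta_k=0\}$ we have $\ddot\theta_k=0$, and hence $p_k=w_k$. On $\{\theta_k>0\}$ we have $p_k\in F$ and $w_k-p_k=\ddot\theta_kA^{-1}\nu$. Thus $p_k=\pi w_k$ there, and pairing with $\nu$ shows that $\ddot\theta_k>0$.

It follows that $\theta_k$ is convex, so its zero set is an interval. By Lemma 2.6, applied on the half of $I$ where $\bar s=0$, this interval eventually contains any given compact part of $I'$ strictly on the first side of $\tau$. By uniform convergence, it eventually misses any given compact part strictly on the second side. Its endpoint near $\tau$ is the required $\tau_k$. □

We next put Subproblem (6) into this form. Fix $\tau\in[0,T]$. Put $G=G(\tau)$, $s_k=\Pi_G\sigma_k$ and $\bar s=\Pi_G\bar d$. Take $\delta$ so small that $I$ contains no junction time other than possibly $\tau$, and intersect $I$ with $[0,T]$ if $\tau$ is an endpoint. We call a function *small* if its $L^\infty(I)$ norm can be made less than any given bound by choosing $\delta$ small and then $k$ large.

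By (4), (7) and Lemma 2.4, condition (8) holds for small $\delta$ and large $k$. Suppose in addition that the input fields commute, or that $u_k(t)\in G$ on $I$. Then (5) applies to $d_k$. Differentiating (7) and using $y_k\to0$, we find that $s_k\to\bar s$ in $\mathcal C^1(I)$ and

$$\ddot s_k=\Pi_G\big[\bar a-\bar Rp_k+(\bar W-\bar R)(u_k-p_k)\big]+\text{small}, \tag{9}$$

where $\bar a,\bar R,\bar W$ are evaluated at $\tau$.

If $F$ is the face of an arc whose closure contains $\tau$, let $u^F\in\operatorname{rint}F$ be the limit of $\bar u$ at $\tau$ along that arc. Since $\Pi_F\bar d=0$ on the arc, (5) gives

$$\Pi_F(\bar a-\bar Ru^F)=0 . \tag{10}$$

Our first theorem concerns extremals for which every $G(t)$ is a vertex or an edge. This is automatic when $m=1$. On a closed singular arc, put $\varrho(t)=\langle\bar R(t)v,v\rangle$, where $v$ is a unit vector along the edge. Let $\zeta(t)$ be the coordinate of $\bar u(t)$ when the edge is affinely identified with $[-1,1]$. Define

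$$r^*:=\max\ \tfrac12\varrho(t)\big(1+|\zeta(t)|\big),$$

where the maximum is over all closed singular arcs. If there are none, put $r^*=0$.

**Theorem 2.8 (Identification from gradients)** *Let the extremal be nondegenerate, with every $G(t)$ a vertex or an edge. Let $\varepsilon_k\to0$, and let $W_k=r\,\mathrm{Id}$ with $r>r^*$.*

(a) *If $m=1$, then the solutions $p_k$ of (6) identify $\mathcal M$.*

(b) *For any $m$ and any sufficiently small fixed $r_0>0$, the same holds if $u_k$ is first replaced by the Euclidean projection*
$$\tilde u_k(t):=\mathrm P_U\big(u_k(t)-d_k(t)/r_0\big),$$
*and the trajectory is recomputed with the same $x_k(0)$ and $\lambda_k(T)$.*

**Proof:** We first examine the preliminary step in (b). The times at which $G(t)$ is an edge form finitely many compact intervals and points, and $G(t)$ is constant on each. So there is $\alpha>0$ such that, at every such time $\tau$, the bound $|d-\bar d(\tau)|<2\alpha$ implies $\Phi(d)\subseteq G(\tau)$. The projection satisfies $\tilde u_k\in\Phi(d_k+r_0(\tilde u_k-u_k))$. If $r_0\operatorname{diam}U<\alpha$, it follows that $\tilde u_k\in G(\tau)$ on a fixed neighbourhood of $\tau$ for large $k$.

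On the $i$th arc, every $z\in F_i$ satisfies $\mathrm P_U(z-\bar d/r_0)=z$. Hence

$$|\tilde u_k-u_k|\le2\operatorname{dist}(u_k,F_i)+O(\varepsilon_k).$$

There is an affine function $\omega_i$ that vanishes on $F_i$ and dominates $\operatorname{dist}(\cdot,F_i)$ on $U$; by convexity it suffices to arrange this at the vertices. The integral of $\omega_i(u_k)=\omega_i(u_k)-\omega_i(\bar u)$ over the arc is $O(\varepsilon_k)$. So $\|\tilde u_k-u_k\|_{L^1}=O(\varepsilon_k)$, and the new trajectories have error $O(\varepsilon_k)$.

In both parts we may therefore assume that $u_k\in G(\tau)$ near each $\tau$ for which $G(\tau)$ is an edge. Fix $\tau$. There are three cases.

*$G$ is a vertex.* By (8), $p_k$ equals this vertex on $I$.

*$\tau$ is a transversal junction.* The scalar function $\bar s$ has a simple zero at $\tau$, and $s_k\to\bar s$ in $\mathcal C^1$. For small $\delta$ and large $k$, the function $s_k$ has exactly one zero $\tau_k$ in $I$, and $\tau_k\to\tau$. By (8), $p_k$ switches there in the same direction as $\bar u$.

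*$\tau$ lies on a closed singular arc.* Equations (9) and (10) give

$$\ddot s_k=r(w_k-p_k),\qquad w_k=u_k+\frac{\varrho(\tau)}r(u^G-u_k)+\text{small}. \tag{11}$$

In the coordinate of the edge, the map $u\mapsto u+(\varrho/r)(\zeta-u)$ sends $\pm1$ to $\pm\big(1-(\varrho/r)(1\mp\zeta)\big)$. Both values lie in $(-1,1)$, since $\varrho>0$, $|\zeta|<1$ and $r>r^*$. Thus $w_k$ stays in a fixed compact subset of $\operatorname{rint}G$. If $\tau$ is interior to the arc, Lemma 2.6 with $E=L_G$ gives $p_k=w_k$ on $I'$. If $\tau$ is an endpoint, Lemma 2.7 applies; its condition on $\pi(K)$ is automatic because $F$ is a vertex.

Finitely many of the intervals $I'$ cover $[0,T]$. Combining the local conclusions shows that $p_k$ identifies $\mathcal M$. On its $i$th arc, $p_k$ takes values in a compact subset of $\operatorname{rint}F_i$ that is independent of $k$. □

On a face of higher dimension, the vector $\bar R(\bar u-u_k)$ need not point inward. Equation (9) suggests a remedy: choose the weight so that $u_k$ cancels. We therefore ask that

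$$\bar W(t)v=\bar R(t)v\qquad\text{for } t\in[t_{i-1},t_i],\ v\in L_{F_i},\ 1\le i\le N. \tag{12}$$

Such a weight can be built without knowing the arcs. Let $n_j$ be the unit normal to the $j$th facet of $U$, and put

$$\chi_j(d):=\min\{\langle d,v\rangle: v\text{ a vertex not on facet } j\}-\min_{v\in U}\langle d,v\rangle,$$

$$Q_k:=\sum_j\chi_j(d_k)\,n_jn_j^\top+\dot d_k\dot d_k^\top .$$

**Theorem 2.9 (Identification on faces of any dimension)** *Let the extremal be nondegenerate, let $f_1,\dots,f_m$ commute, and let $\varepsilon_k\to0$. Take $W_k=R_k+rQ_k$ with $r$ sufficiently large. When $m=1$, one may instead take the parameter-free weight $W_k=|R_k|+Q_k$.*

*Then the solutions $p_k$ of (6) identify $\mathcal M$. Moreover, $p_k\to\bar u$ in $L^\infty$ on every compact set that contains no junction time.*

**Proof:** By (5) and Lemma 2.4, $R_k$ and $Q_k$ have a common Lipschitz constant and converge uniformly to $\bar R$ and $\bar Q$. The function $\chi_j$ is nonnegative, and is positive exactly when $\Phi(d)$ lies in facet $j$. So $\bar Q(t)$ is positive semidefinite, with kernel $L_{G(t)}\cap\dot{\bar d}(t)^\perp$. At a transversal junction this kernel is the subspace parallel to the two facets. At all other times it is $L_{G(t)}$.

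Hence (12) holds, and $\bar R(t)$ is positive definite on the kernel by Definition 2.1(iii). Compactness of $[0,T]$ and of the unit sphere now shows that $\bar R+r\bar Q$ is positive definite for large $r$. When $m=1$, the same facts show that $|\bar R|+\bar Q$ is positive and satisfies (12).

Fix $\tau$. As before, there is nothing to prove if $G$ is a vertex.

*$\tau$ is not a transversal junction.* Then $G$ is the face of an arc whose closure contains $\tau$. Let $A$ be the restriction of $\Pi_G\bar R(\tau)$ to $L_G$. By (9), (10) and (12),

$$\ddot s_k=A(w_k-p_k),\qquad w_k=u^G+\text{small}.$$

If $\tau$ is interior to the arc, Lemma 2.6 gives $p_k=w_k$ on $I'$. At a tangential junction with facet $F$, equation (10) gives $\Pi_FA(u^G-u^F)=0$. In the notation of Lemma 2.7, this says that $\pi u^G=u^F\in\operatorname{rint}F$. That lemma therefore applies, with $K$ a small ball around $u^G$ in $\operatorname{aff}G$.

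*$\tau$ is a transversal junction.* Let $F^\pm$ be the two facets, $E$ their common parallel subspace, and $u^\pm=u^{F^\pm}$. Choose $\gamma>0$ so that $u^\pm+h\in F^\pm$ for $h\in E$, $|h|\le2\gamma$. The face $G$ lies between the two parallel facets. So there is a point $z_k(t)$ of the segment $[u^-,u^+]$ with $z_k-p_k\in E$.

By (10), $\Pi_E(\bar a-\bar Rz_k)=0$. Let $A$ be the restriction of $\Pi_E\bar R(\tau)$ to $E$. Then (9) and (12) give

$$\Pi_E\ddot s_k=A(w_k-p_k),\qquad w_k-z_k\in E\ \text{ small}.$$

Once $|w_k-z_k|\le\gamma$, convexity gives $w_k+h\in G$ for $h\in E$, $|h|\le\gamma$. Lemma 2.6 yields $\Pi_Es_k=0$ and $p_k=w_k$ on $I'$. (If $E=\{0\}$ this is trivial, with $w_k=z_k$.) The remaining scalar component of $s_k$ has one simple zero $\tau_k\to\tau$, by $\mathcal C^1$ convergence. On either side of $\tau_k$, the control $p_k$ lies in the correct facet $F^\pm$. There $z_k=u^\pm$, so $|p_k-u^\pm|\le\gamma$.

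A finite cover again proves identification, with compact subsets of $\operatorname{rint}F_i$ that are independent of $k$. Away from junctions we obtained $p_k=\bar u(\tau)+\text{small}$. A finite cover for each tolerance proves the last assertion. □

Thus the weighted subproblem also converts weak convergence into strong convergence. Next we estimate the junction times.

**Theorem 2.10 (Junction times)** *In the setting of Theorem 2.8 or Theorem 2.9, $|t_i^k-t_i|=O(\varepsilon_k)$ for every $i$.*

**Proof:** Put $e(t)=\int_0^t(p_k-\bar u)$ and $\beta=\|e\|_{L^2}+\varepsilon_k$. Then $y_k=e+O(\varepsilon_k)$. Let $O_i$ be the intersection of the closed $i$th arcs of $p_k$ and $\bar u$. Its length is bounded below for large $k$. Write $\Pi_i=\Pi_{F_i}$.

On $O_i$ we have $\dot e\in L_{F_i}$. So $e-\Pi_ie$ is constant there, and is therefore $O(\beta)$. Also $\Pi_i\sigma_k=\Pi_i\bar d=0$ on $O_i$, since both controls lie in $\operatorname{rint}F_i$. By (5), (7) and Lemma 2.4,

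$$\Pi_iW_ky_k=\Pi_i(\dot d_k-\dot{\bar d})=O(\varepsilon_k)\quad\text{on } O_i. \tag{13}$$

Uniform positive definiteness of $W_k$ now gives $e=O(\beta)$ uniformly on $O_i$.

On their $i$th arcs, $p_k$ and $\bar u$ take values in a fixed compact convex set $K_i\subset\operatorname{rint}F_i$. A linear functional strictly separates $K_i$ from $K_{i+1}$. Hence $|e(t_i^k)-e(t_i)|\ge c|t_i^k-t_i|$, and so $|t_i^k-t_i|=O(\beta)$.

It remains to bound $\beta$. By (7) and extremality, $\langle\sigma_k-\bar d,\dot e\rangle\le0$. Integrating gives

$$\int\langle W_ky_k,e\rangle\le-\int\langle d_k-\bar d,\dot e\rangle .$$

The gaps between the $O_i$ contribute $O(\varepsilon_k\beta)$ to the right side. On $O_i$ we may replace $d_k-\bar d$ by $\Pi_i(d_k-\bar d)$ and integrate by parts. By (13), this contribution is also $O(\varepsilon_k\beta)$. Thus $\|e\|_{L^2}^2\le C\varepsilon_k\beta$, which implies $\beta=O(\varepsilon_k)$. □

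The first corollary replaces convergence of the controls by convergence of their costs. The second replaces (3) by a finite computation.

**Corollary 2.11 (Nearly optimal controls)** *Let $J(u)=\phi(x(T))$, where $\phi\in\mathcal C^1$, $x(0)$ is fixed, and the state exists on $[0,T]$ for every $u\in S$. Take $\lambda(T)=\nabla\phi(x(T))$. Suppose $J$ has a unique minimizer $\bar u$, and that its extremal and the parameters satisfy the hypotheses of Theorem 2.8 or 2.9. Then there is $\eta>0$ such that the corresponding method maps every $u\in S$ with $J(u)\le J(\bar u)+\eta$ into $\mathcal M$.*

**Proof:** The state estimate in Lemma 2.4 holds around any control, so $J$ is weakly continuous on $S$. By weak compactness and uniqueness, every minimizing sequence converges weakly to $\bar u$, and then $\varepsilon_k\to0$. Counterexamples with $\eta=1/k$ would contradict the theorem. □

**Corollary 2.12 (A finite quadratic program)** *In the setting of Theorem 2.8(a), put $Z_k(t)=\int_0^tu_k+\dot d_k(t)/r$. Take any integers $M=M_k\to\infty$, and put $h=T/M$. Minimize*

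$$d_k(T)P_M+\frac{rh}2\sum_{j=1}^M\big(P_j-Z_k(jh)\big)^2,\qquad P_j:=h(p^1+\dots+p^j),$$

*over $p^1,\dots,p^M\in[-1,1]$. The resulting step functions identify $\mathcal M$, once at most one isolated fractional cell at each bang–bang switch is rounded to $\pm1$.*

**Proof:** Write $P(t)=\int_0^tp$. After integration by parts, the objective of (3) is $d_k(T)P(T)+\frac r2\int(P-Z_k)^2$ plus a constant. The sum differs from this integral by $O(h)$, uniformly over feasible step functions. Comparison with the cell averages of $\bar u$, as in Lemma 2.4, shows that the minimizers satisfy $P(t)\to\int_0^t\bar u$ uniformly. Hence $r(P-Z_k)\to-\dot{\bar d}$ uniformly.

Put $\sigma^j=d_k(T)+rh\sum_{l\ge j}(P_l-Z_k(lh))$. Optimality gives $p^j=-\operatorname{sign}\sigma^j$ whenever $\sigma^j\ne0$. The numbers $\sigma^j$ and their difference quotients approximate $\bar d$ and $\dot{\bar d}$ uniformly. This settles the bang arcs away from junctions. Near a bang–bang switch $\sigma^j$ is strictly monotone, so it vanishes at most once.

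On a fixed interval slightly larger than a closed singular arc, the calculation following (11) gives $|\dot Z_k|\le1-\gamma$ for some $\gamma>0$ and all large $k$. Let $w^j$ be the average of $\dot Z_k$ on cell $j$. Then

$$\sigma^{j+1}-2\sigma^j+\sigma^{j-1}=rh^2(w^j-p^j). \tag{14}$$

On this interval, the positive and negative parts of $\sigma^j$ are therefore convex sequences. Their second differences are at least $r\gamma h^2$ wherever they are nonzero. If either is nonzero at $j$, it is at least $r\gamma(lh)^2/2$ after $l$ steps in one of the two directions. So both eventually vanish on any given compact part of the open singular arc.

At each end of the interval exactly one of the two parts is nonzero. By convexity, $\sigma^j$ consists of a block of zeros flanked by two blocks with the correct signs. By (14), $p^j=w^j$ on the zero block, except in its two end cells. There $p^j$ lies between $w^j$ and the adjacent bang value, so no additional arc appears. □

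## 3 Two Examples

Both examples have $U=[-1,1]$. Posed in $L^2$ with parameter $r_k>0$, Subproblem (2) returns $\mathrm P_U(u_k-d_k/r_k)$. With $r_k=0$ it returns $-\operatorname{sign}d_k$ wherever $d_k\ne0$.

The first example applies to every nondegenerate extremal with a singular arc. It shows that the $L^2$ subproblem can fail for all parameters, and that the threshold $r^*$ cannot be lowered. In finite dimensions, by contrast, convex constraint sets need only $r>0$ [11, Cor 2.9].

**Example 3.1 (False bang arcs)** Let $\tau$ be interior to a singular arc, and put $I_k=[\tau,\tau+1/k]$. We change $\bar u$ only on $I_k$, and use any convergent boundary data. Then $u_k\to\bar u$ in every $L^q$ with $q<\infty$.

First split $I_k$ into measurable sets $E^+$ and $E^-$, each meeting every subinterval in positive measure. Put $u_k=\pm1$ on $E^\pm$. By (5), $\ddot d_k=\bar R(\bar u-u_k)+o(1)$ is nonzero on $I_k$ for large $k$. So $d_k$ has a strict sign on some subinterval. If it is negative there, the $L^2$ subproblem returns $1$ on the part of $E^+$ in that subinterval, for every $r_k\ge0$. If it is positive, the subproblem returns $-1$ on the corresponding part of $E^-$. Hence the solutions do not identify $\mathcal M$.

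Next consider Subproblem (3) with $0<r<r^*$. Choose $\tau$ so that $\bar R(\tau)(1+|\bar u(\tau)|)>2r$. Choose $c\in\{-1,1\}$ with $c\,\bar u(\tau)\le0$, and put $u_k=c$ on $I_k$. If $p_k$ identified $\mathcal M$, then $\sigma_k$ would vanish on a fixed neighbourhood of $\tau$ for large $k$. Differentiating (7) twice would give

$$p_k=c\Big(1-\frac{\bar R(\tau)}r\big(1+|\bar u(\tau)|\big)\Big)+o(1)\quad\text{on } I_k .$$

This contradicts $|p_k|\le1$. □

The second example shows that the $L^2$ proximal term can destroy a correct structure even when there are no singular arcs.

**Example 3.2 (False singular arcs)** Minimize $x_2(2)$ subject to $\dot x_1=1$, $\dot x_2=(x_1-1)u$ and $x(0)=0$. Every control has gradient $d(t)=t-1$. The solution switches from $1$ to $-1$ at $t=1$ and is nondegenerate.

Let $u_k$ switch at $1+1/k$ instead, so that $u_k\in\mathcal M$. For every $r_k>0$, the $L^2$ subproblem returns $1-(t-1)/r_k\in(-1,1)$ immediately to the right of $t=1$. Its solution therefore lies outside $\mathcal M$. Here $r^*=0$, so Subproblem (3) identifies $\mathcal M$ for every $r>0$. □
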